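\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the sharp rate for the Le Cam distance between density estimation and Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
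\noindent Ray and Schmidt-Hieber determined the order of the Le Cam deficiencies between density estimation, or Poisson intensity estimation, and Gaussian white noise over classes of H\"older densities that may be small. We give a short, self-contained proof of their upper and lower bounds. For the upper bound, the density need only be estimated up to a constant factor, which a histogram achieves. The lower bound follows from a Fourier identity for testing errors and Chebyshev's inequality. The argument also removes the pointwise lower bounds on the densities assumed in the original theorems.
\end{abstract}

\paragraph{AMS 2010 Subject Classification:} Primary 62B15; secondary 62G07, 62G20.

\paragraph{Keywords:} Asymptotic equivalence; Le Cam deficiency; small densities; Poisson process; quantile coupling; Hellinger transform.

\section{Introduction}

An unknown probability density $f$ on $[0,1]$ can be observed through an i.i.d.\ sample of size $n$, through a Poisson process with intensity $nf$, or through the path
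\begin{align}
	dY_x=2\sqrt{f(x)}\,dx+n^{-1/2}dW_x,\qquad x\in[0,1],
	\label{eq.gwn}
\end{align}
where $W$ is a Brownian motion. Nussbaum \cite{N} proved that these experiments are asymptotically equivalent over H\"older balls of smoothness $\beta>1/2$ if the densities stay above a positive constant. This fails for $\beta=1/2$ \cite{BZ}. Ray and Schmidt-Hieber \cite{RS} found the speed of convergence. For $1/2<\beta\le1$ and a sufficiently rich parameter space $\Theta$, whose elements are uniformly of larger order than $n^{-\beta/(\beta+1)}\log^8n$, they showed that the squared deficiencies to and from \eqref{eq.gwn} have order
\begin{align}
	1\wedge n^{\frac{1-2\beta}{2\beta+1}}\sup_{f\in\Theta}\int_0^1f(x)^{-\frac{2\beta+3}{2\beta+1}}dx.
	\label{eq.rate}
\end{align}

The purpose of this article is to give an elementary proof of this result. In \cite{RS}, the upper bound is first derived on shrinking neighbourhoods of a fixed density, using the binomial--normal inequality in Theorem 5 of Brown, Carter, Low and Zhang \cite{BCLZ}. Much of the work then goes into multi-stage estimators that find the right neighbourhood without logarithmic loss. The lower bound uses a conditional Edgeworth expansion, a change of measure inequality and the Berry--Esseen theorem. Three observations allow us to do without all of these.

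First, if one works with square roots of intensities throughout, the transformation of the data depends on $f$ only through a partition of $[0,1]$. To choose the partition it is enough to know $f$ up to a factor of eight. Whenever \eqref{eq.rate} is small, a histogram on a fixed grid achieves this, and Markov's inequality bounds its failure probability by a multiple of \eqref{eq.rate} itself.

Second, in square root coordinates one step of the Haar transform is a rotation. Two Poisson counts can be traded for one count and one independent normal variable, with rotated parameters. Every intermediate experiment is then a product, so no conditional Hellinger distances arise. The cost of a trade is controlled by one fourth moment, which we bound by an integration by parts.

Third, the minimal error in a test of two simple hypotheses, suitably weighted and viewed as a function of the prior log-odds, has an explicit Fourier transform in both the Poisson and the Gaussian model. A Taylor expansion of the transform shows that each model is the better one for some prior. A smooth loss function adds up these advantages over disjoint intervals.

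Several ingredients come from earlier work. The square root and quantile transformations along a Haar tree are those of \cite{BCLZ}, and Lemmas \ref{lem.root} and \ref{lem.merge} are versions of Theorems 4 and 5 there, for which we supply short proofs. The density-dependent interval lengths are from \cite{RS}, as is the idea of a lower bound built from many weighted tests with non-uniform priors. The Stein coefficient and the moment inequality in Lemma \ref{lem.quantile} are due to Chatterjee \cite{C}, who obtains his coupling from a fixed point theorem; we verify the inequality directly for the quantile coupling. Transforming the two halves of the sample in turn follows \cite{N}, and the superposition argument in Section \ref{sec.poi} follows Low and Zhou \cite{LZ}. Integral representations of divergences by testing errors are classical, see \cite{L}. Lemma \ref{lem.tensor} is an analogue for deficiencies of Kontorovich's lower bound \cite{K} on the total variation distance between product measures. None of these results is assumed below.

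{\it Notation:} The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$ and the radii $R,R'$ introduced below, unless stated otherwise. We always take $n\ge n_0(\beta,R,R')$. The standard normal density and distribution function are $\varphi$ and $\Phi$, the length of an interval $I$ is $|I|$, and $\|X\|_k=(\E|X|^k)^{1/k}$. The deficiency $\delta$, the Le Cam distance $\Delta$ and the Hellinger distance $H$ are recalled in Appendix \ref{sec.lecam}, together with the textbook facts that we use.

\section{Main results}

We keep the setting of \cite{RS}, but allow any real sample size $t>0$ in the second and third experiments.

{\it Density estimation $\mE_n^D(\Theta)$:} The data are $n$ independent draws from $f\in\Theta$.

{\it Poisson intensity estimation $\mE_t^P(\Theta)$:} The data form a Poisson process on $[0,1]$ with intensity $tf$, where $f\in\Theta$.

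{\it Gaussian white noise $\mE_t^G(\Theta)$:} The data are the path \eqref{eq.gwn} with $t$ in place of $n$ and $f\in\Theta$.

{\it Function spaces:} Let $\lfloor\beta\rfloor$ be the greatest integer strictly below $\beta$, and let $|f|_{\mC^\beta}$ be the H\"older seminorm of $f^{(\lfloor\beta\rfloor)}$ with exponent $\beta-\lfloor\beta\rfloor$. Put
\[
	\|f\|_{\mC^\beta}=\|f\|_\infty+\|f^{(\lfloor\beta\rfloor)}\|_\infty+|f|_{\mC^\beta},
	\qquad
	|f|_{\mH^\beta}=\max_{1\le j<\beta}\big\||f^{(j)}|^\beta/|f|^{\beta-j}\big\|_\infty^{1/j},
\]
where $0/0=0$ and $|f|_{\mH^\beta}=0$ if $\beta\le1$. The class $\mH^\beta(R)$ consists of the probability densities on $[0,1]$ with $\|f\|_{\mC^\beta}+|f|_{\mH^\beta}\le R$. For $\beta\le1$ it is an ordinary H\"older ball of densities. Write
\[
	r_n(f)=n^{\frac{1-2\beta}{2\beta+1}}\int_0^1f(x)^{-\frac{2\beta+3}{2\beta+1}}dx,
	\qquad r_n(\Theta)=\sup_{f\in\Theta}r_n(f),
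	\qquad a_n=n^{-\frac\beta{\beta+1}}.
\]
The value $r_n(f)=\infty$ is allowed, and $r_n(\varnothing)=0$. By Jensen's inequality,
\begin{align}
	r_n(f)\ge n^{\frac{1-2\beta}{2\beta+1}}\ge 1/n.
	\label{eq.jensen}
\end{align}

\begin{thm}[Upper bound]
\label{thm.ub}
Let $\frac12<\beta\le1$. For every $\Theta\subset\mH^\beta(R)$,
\[
	\Delta\big(\mE_n^D(\Theta),\mE_n^G(\Theta)\big)^2+\Delta\big(\mE_n^P(\Theta),\mE_n^G(\Theta)\big)^2\lesssim1\wedge r_n(\Theta).
\]
\end{thm}

The Markov kernels in the proof are explicit. The constants do not depend on $\Theta$, which may therefore vary with $n$. Theorem 2 of \cite{RS} is the same bound under the additional assumption $\inf_{f\in\Theta}\inf_xf(x)\gg a_n\log^8n$.

A lower bound requires room to perturb the densities. Fix $R'<R$ and, as in \cite{RS}, set
\[
	\mU(f)=\{g\in\mH^\beta(R):\tfrac12f\le g\le2f\},\qquad
	\Theta_0=\{f\in\Theta\cap\mH^\beta(R'):\mU(f)\subset\Theta\}.
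\]

\begin{thm}[Lower bound]
\label{thm.lb}
Let $\beta>0$, and let $\mE_n$ be either $\mE_n^D$ or $\mE_n^P$. For every $\Theta\subset\mH^\beta(R)$,
\[
	\delta\big(\mE_n(\Theta),\mE_n^G(\Theta)\big)^2\wedge\delta\big(\mE_n^G(\Theta),\mE_n(\Theta)\big)^2\gtrsim1\wedge r_n(\Theta_0).
\]
\end{thm}

Theorem 3 of \cite{RS} is the Poisson case under the assumption $\inf_{f\in\Theta_0}\inf_xf(x)\gg a_n$. Nonequivalence for smaller densities was shown by a separate argument in \cite{RS2}. Our two bounds immediately give the following statement, which contains Theorem 4 of \cite{RS}.

\begin{thm}[Order of the deficiencies]
\label{thm.main}
Let $\frac12<\beta\le1$, and let $\Theta=\Theta_n\subset\mH^\beta(R)$ satisfy $1\wedge r_n(\Theta_0)\ge c\,(1\wedge r_n(\Theta))$ for some fixed $c>0$. If $\mE_n$ is either $\mE_n^D$ or $\mE_n^P$, then, with constants also depending on $c$,
\[
	\delta\big(\mE_n(\Theta),\mE_n^G(\Theta)\big)^2\asymp\delta\big(\mE_n^G(\Theta),\mE_n(\Theta)\big)^2\asymp1\wedge r_n(\Theta).
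\]
\end{thm}

Section \ref{sec.poi} reduces density estimation to the Poisson model. A crude comparison suffices there, so we neither use nor reprove the finer Poissonization bound in Theorem 1 of \cite{RS}. Theorem \ref{thm.ub} is proved in Section \ref{sec.ub} and Theorem \ref{thm.lb} in Section \ref{sec.lb}. Two short computations are deferred to Appendix \ref{sec.tech}. From now on we omit $\Theta$ from the names of the experiments.

\section{Comparison of density estimation and Poisson intensity estimation}
\label{sec.poi}

Let $n_\pm=n\pm\sqrt n\log n$. By Chernoff's bound, the events $\{\Poi(n_-)>n\}$ and $\{\Poi(n_+)<n\}$ have probability at most $1/n$. Discarding observations at random therefore shows that, for any parameter space,
\begin{align}
	\delta(\mE_n^D,\mE_{n_-}^P)\le1/n,\qquad\delta(\mE_{n_+}^P,\mE_n^D)\le1/n.
	\label{eq.sandwich}
\end{align}
The lower bound needs nothing more. For the upper bound we use a histogram. Divide $[0,1]$ into $m=\lceil n^{1/(\beta+1)}\rceil$ bins $B_1,\dots,B_m$ of equal length, and put $s_i=\sup_{B_i}f/a_n$. Since $\Delta\le1$, Theorem \ref{thm.ub} need only be proved when $r_n(\Theta)\le c_0:=\frac12(2R+2)^{-2}$. This already keeps the densities away from zero.

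\begin{lem}
\label{lem.bins}
Let $\frac12<\beta\le1$, $f\in\mH^\beta(R)$ and $r_n(f)\le c_0$. Then $a_n\le\frac12a_ns_i\le f\le a_ns_i$ on $B_i$, and $\sum_is_i^{-2}\le2r_n(f)$.
\end{lem}

\begin{proof}
With $q=(2\beta+3)/(2\beta+1)<2$,
\[
	r_n(f)=n^{\frac1{\beta+1}}\int_0^1(f/a_n)^{-q}\ge\frac12\sum_is_i^{-q}.
\]
Hence $s_i\ge2R+2$ for all $i$, and the second claim follows. The first holds because $f$ varies by at most $Rm^{-\beta}\le Ra_n$ on a bin.
\end{proof}

\begin{prop}
\label{prop.poi}
If $\frac12<\beta\le1$, $\Theta\subset\mH^\beta(R)$ and $r_n(\Theta)\le c_0$, then $\Delta(\mE_n^D,\mE_n^P)^2\lesssim r_n(\Theta)$.
\end{prop}

\begin{proof}
Thinning reduces the sample size of a Poisson experiment without error. So \eqref{eq.sandwich} gives $\Delta(\mE_n^D,\mE_n^P)\le\delta(\mE_{n_-}^P,\mE_{n_+}^P)+1/n$.

Split a process with intensity $n_-f$ into independent processes with intensities $nf/2$ and $tf$, where $t=n_--n/2\asymp n$. Let $N_i$ be the number of points of the first process in $B_i$, and set $\widehat f=2mN_i/n$ on $B_i$. By Lemma \ref{lem.bins}, for $x\in B_i$,
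\[
	\E\big(\widehat f(x)-f(x)\big)^2\le R^2a_n^2+\frac{2m}na_ns_i\lesssim a_nf(x).
\]
Put $k=n_+-n_-$ and add to the second process a new Poisson process with intensity $k\widehat f$. Given the first process, the result has intensity $tf+k\widehat f$, whereas we want $(t+k)f$. By \eqref{eq.hell}, the expected squared Hellinger distance between these two laws is at most
\[
	\E\int_0^1\Big(\sqrt{tf+k\widehat f}-\sqrt{(t+k)f}\Big)^2\le\frac{k^2}t\,\E\int_0^1\frac{(\widehat f-f)^2}f\lesssim a_n\log^2n.
\]
Superposing the two processes gives $\delta(\mE_{n_-}^P,\mE_{n_+}^P)^2\lesssim a_n\log^2n$. The claim follows from \eqref{eq.jensen}, since $\beta/(\beta+1)>(2\beta-1)/(2\beta+1)$.
\end{proof}

\section{Comparison of Poisson intensity estimation and Gaussian white noise}
\label{sec.ub}

We first choose a partition of $[0,1]$ and describe two transformations of Poisson counts. These are combined on a single interval in Section \ref{sec.one}. The histogram then selects the partition in Section \ref{sec.complete}.

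\subsection{Adapted partitions}

In this subsection $\beta>0$ is arbitrary and $\gamma=1\wedge\beta^{-1}$. Every $f\in\mH^\beta(R)$ satisfies
\begin{align}
	|f(x)^\gamma-f(y)^\gamma|\le\big(R|x-y|^\beta\big)^\gamma.
	\label{eq.holder}
\end{align}
For $\beta\le1$ this is the H\"older condition. For $\beta>1$ it follows from $|f'|\le R^{1/\beta}f^{1-1/\beta}$ by differentiating $(f+c)^{1/\beta}$ and letting $c\downarrow0$.

For an interval $I\subset[0,1]$ put $\eps_I=1/(n|I|^{\beta+1})$, so that
\begin{align}
	n|I|^{2\beta+1}=|I|^\beta/\eps_I=a_n\,\eps_I^{-\frac{2\beta+1}{\beta+1}}.
	\label{eq.eps}
\end{align}
Call $I$ {\it adapted} to $f$ if
\[
	A^{-1}n|I|^{2\beta+1}\le f\le A\,n|I|^{2\beta+1}\quad\text{on }I,
\]
where $A=A(\beta,R)\ge8$ is a constant large enough for the next lemma to hold. An adapted interval contains on average $n\int_If\asymp\eps_I^{-2}$ observations. We will see that it contributes $\eps_I^2$ to the squared deficiencies, in both the upper and the lower bound.

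For a function $g$ with $\inf g>0$, let $\Pi(g)$ be the collection of maximal dyadic intervals $I\subset[0,1)$ such that $n|I|^{2\beta+1}\le\inf_Ig$. All sufficiently short dyadic intervals satisfy this inequality, so $\Pi(g)$ is a finite partition.

\begin{lem}
\label{lem.partition}
Let $f\in\mH^\beta(R)$ satisfy $f\ge Ma_n$ for some $M\ge1$, and let $f/8\le g\le8f$. Then every $I\in\Pi(g)$ is adapted to $f$ and has $\eps_I\lesssim M^{-1/2}$. Moreover, $\sum_{I\in\Pi(g)}\eps_I^2\asymp r_n(f)$.
\end{lem}

\begin{proof}
On $I$ we have $f\ge g/8\ge n|I|^{2\beta+1}/8$. For $n>8R$ the interval $I$ is not $[0,1)$. By maximality, its dyadic parent contains a point $y$ with
\[
	Ma_n\le f(y)\le8g(y)<8n(2|I|)^{2\beta+1}.
\]
By \eqref{eq.eps} this gives $\eps_I\lesssim M^{-(\beta+1)/(2\beta+1)}\le M^{-1/2}$. Then \eqref{eq.holder} and \eqref{eq.eps} give $f\lesssim f(y)+|I|^\beta\lesssim n|I|^{2\beta+1}$ on $I$, so $I$ is adapted. Its contribution to $r_n(f)$ is thus of order
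\[
	n^{\frac{1-2\beta}{2\beta+1}}|I|\big(n|I|^{2\beta+1}\big)^{-\frac{2\beta+3}{2\beta+1}}=\eps_I^2.\qedhere
\]
\end{proof}

\subsection{Two transformations of Poisson counts}

We say that two families $(P_\vartheta)$ and $(Q_\vartheta)$ can be {\it exchanged at cost} $c(\vartheta)$ if there are Markov kernels $K_1,K_2$, not depending on $\vartheta$, such that $H(K_1P_\vartheta,Q_\vartheta)$ and $H(K_2Q_\vartheta,P_\vartheta)$ are at most $c(\vartheta)$. Costs add along a chain of exchanges, and squared costs add over independent components. If the data can be recovered from the output of $K_1$, it suffices to bound the first distance, since the recovery map serves as $K_2$.

For $N\sim\Poi(\mu^2)$ we have $\E(N-\mu^2)^6=\mu^2+25\mu^4+15\mu^6$. Since $|\sqrt N-\mu|$ is bounded both by $|N-\mu^2|/\mu$ and by $|N-\mu^2|^{1/2}$, it follows that, uniformly in $\mu>0$,
\begin{align}
	\|N-\mu^2\|_6\lesssim1+\mu,\qquad\|\sqrt N-\mu\|_6\lesssim1.
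	\label{eq.moments}
\end{align}

\begin{lem}
\label{lem.root}
The families $\Poi(\mu^2)$ and $\mN(2\mu,1)$, $\mu>0$, can be exchanged at cost $O(1/\mu)$.
\end{lem}

\begin{proof}
Map $N\sim\Poi(\mu^2)$ to $V=2\sqrt{N+U}$, with $U$ independent and uniform on $[0,1)$. The count is recovered as the integer part of $V^2/4$. Let $p$ be the density of $V-2\mu$. We may assume $\mu\ge2$, because $H\le\sqrt2$.

For $|z|\le\mu$, put $y=(\mu+z/2)^2$ and let $k$ be its integer part, so that $k\asymp y\asymp\mu^2$. With $b(x)=x\log(x/\mu^2)-x+\mu^2$, Stirling's formula gives
\[
	p(z)=\sqrt y\,e^{-\mu^2}\frac{\mu^{2k}}{k!}=\frac1{\sqrt{2\pi}}\exp\big(-b(k)+O(\mu^{-2})\big).
\]
On $[k,y]$ we have $|b'(x)|=|\log(x/\mu^2)|\lesssim(1+|z|)/\mu$, and a Taylor expansion in $z/(2\mu)$ yields $b(y)=z^2/2+O(|z|^3/\mu)$. Hence $|\log(p(z)/\varphi(z))|\lesssim(1+|z|^3)/\mu$. By \eqref{eq.log},
\[
	\big(\sqrt{p(z)}-\sqrt{\varphi(z)}\big)^2\lesssim\big(p(z)+\varphi(z)\big)\frac{1+z^6}{\mu^2}.
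\]
This inequality is trivially true for $|z|>\mu$ as well. Integrate it and use \eqref{eq.moments}.
\end{proof}

The cost $1/\mu$ is too high at fine scales, where the counts are small. There we use a transformation that is exact when two neighbouring intensities agree. Let $S$ be a sum of $k\ge0$ independent symmetric signs and let $U$ be independent and uniform on $(-1,1)$. Write $F_k$ for the distribution function of $S+U$. Then $\zeta_k=\Phi^{-1}\circ F_k$ is an increasing bijection from $(-k-1,k+1)$ to $\mathbb R$, and $\zeta_k(S+U)$ is standard normal. The next lemma is proved in Appendix \ref{sec.tech}.

\begin{lem}
\label{lem.quantile}
For every $k\ge0$, $\|S-\sqrt k\,\zeta_k(S+U)\|_4\le5$.
\end{lem}

\begin{lem}
\label{lem.merge}
For $\mu>0$ and $|\theta|\le B$, the families
\[
	\Poi\big(\tfrac12(\mu+\theta)^2\big)\otimes\Poi\big(\tfrac12(\mu-\theta)^2\big)
	\qquad\text{and}\qquad\Poi(\mu^2)\otimes\mN(2\theta,1)
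\]
can be exchanged at cost $O(|\theta|/\mu)$, with a constant depending only on $B$.
\end{lem}

\begin{proof}
Given the counts $N_1,N_2$ and an independent $U$ as above, put
\[
	N=N_1+N_2,\qquad S=N_1-N_2,\qquad Z=\zeta_N(S+U).
\]
The counts can be recovered from $(N,Z)$, since $S$ has the parity of $N$. Set $v=\theta/\mu$. We may assume $|v|\le1/2$.

Take all expectations under the parameter $(\mu,0)$, for which $(N,Z)$ has exactly the law $\Poi(\mu^2)\otimes\mN(0,1)$. Relative to this law, the law of $(N,Z)$ under $(\mu,\theta)$ and the target law have densities
\[
	L_1=e^{-\theta^2}(1+v)^{2N_1}(1-v)^{2N_2},\qquad L_2=e^{2\theta Z-2\theta^2}.
\]
Their second moments, $e^{4\theta^2+\theta^2v^2}$ and $e^{4\theta^2}$, are bounded. By \eqref{eq.log} and the Cauchy--Schwarz inequality, the Hellinger distance is therefore $O(\|\log(L_1/L_2)\|_4)$. Expanding the logarithms,
\[
	\log(L_1/L_2)=2v(S-\sqrt NZ)+2v(\sqrt N-\mu)Z-v^2(N-\mu^2)+O(|v|^3N).
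\]
Apply Lemma \ref{lem.quantile}, conditionally on $N$, to the first term, and \eqref{eq.moments} to the others. As $N$ and $Z$ are independent and $|v|\mu\le B$,
\[
	\|\log(L_1/L_2)\|_4\lesssim|v|+v^2(1+\mu)+|v|^3(1+\mu^2)\lesssim|v|.\qedhere
\]
\end{proof}

\subsection{Upper bound on a single interval}
\label{sec.one}

By the data on $I$ we mean the points falling in $I$ in the Poisson model, and the increments of $Y$ within $I$ in the Gaussian model.

\begin{prop}
\label{prop.one}
Let $\frac12<\beta\le1$, fix an interval $I$, and let $f$ range over the densities in $\mH^\beta(R)$ to which $I$ is adapted. Then the data on $I$ in $\mE_{n/2}^P$ and $\mE_{n/2}^G$ can be exchanged at cost $O(\eps_I)$.
\end{prop}

\begin{proof}
Let $\mD_j$ be the partition of $I$ into $2^j$ intervals of equal length. For $J\in\mD_j$ with halves $J',J''$, define
\[
	\mu_J=\sqrt{\frac n{2|J|}}\int_J\sqrt f,\qquad\theta_J=\frac{\mu_{J'}-\mu_{J''}}{\sqrt2}.
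\]
Then $\mu_{J'}=(\mu_J+\theta_J)/\sqrt2$ and $\mu_{J''}=(\mu_J-\theta_J)/\sqrt2$, as in Lemma \ref{lem.merge}. The oscillation $w_J$ of $\sqrt f$ on $J$ is at most $R|J|^\beta/\inf_I\sqrt f$. Since $I$ is adapted,
\begin{align}
	\theta_J^2\le n|J|w_J^2\lesssim2^{-j(2\beta+1)},\qquad\mu_J^2\asymp2^{-j}\eps_I^{-2}.
	\label{eq.sizes}
\end{align}

Choose $k\ge0$ with $2^{-k\beta}\le\eps_I$, and replace $\sqrt f$ by its average on each $J\in\mD_k$. By \eqref{eq.hell} and \eqref{eq.sizes}, this changes either model by a squared Hellinger distance of at most $\sum_{J\in\mD_k}n|J|w_J^2\lesssim\eps_I^2$. After this change, the counts and the increments over the intervals in $\mD_k$ are sufficient: the full data are restored by inserting uniform points and Brownian bridges, respectively. For $0\le j\le k$ consider the product family
\[
	\mF_j=\bigotimes_{J\in\mD_j}\Poi(\mu_J^2)\ \otimes\bigotimes_{j\le l<k}\ \bigotimes_{J\in\mD_l}\mN(2\theta_J,1).
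\]
The counts have law $\mF_k$. By Lemma \ref{lem.merge} and \eqref{eq.sizes}, $\mF_{j+1}$ and $\mF_j$ can be exchanged at a cost of order
\[
	\Big(\sum_{J\in\mD_j}\theta_J^2/\mu_J^2\Big)^{1/2}\lesssim2^{-j(\beta-1/2)}\eps_I.
\]
These costs sum to $O(\eps_I)$ because $\beta>1/2$. Lemma \ref{lem.root} exchanges the one remaining count in $\mF_0$ for $\mN(2\mu_I,1)$, again at cost $O(\eps_I)$. The resulting family is the law of the orthogonal Haar transform of the normalized Gaussian increments $\sqrt{n/(2|J|)}\int_JdY\sim\mN(2\mu_J,1)$, $J\in\mD_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.ub}}
\label{sec.complete}

We may assume $r_n(\Theta)\le c_0$. By Proposition \ref{prop.poi}, it suffices to compare $\mE_n^P$ with $\mE_n^G$.

In $\mE_{n/2}^P$ let $T_i$ be the square root of the count in the bin $B_i$. In $\mE_{n/2}^G$ let $T_i=\sqrt{nm/8}\int_{B_i}dY$, which is normal with variance $1/4$. In either model, \eqref{eq.moments} and the mean value theorem give
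\[
	\|T_i-t_i\|_4\lesssim1,\qquad t_i=\sqrt{nf(y_i)/(2m)},
\]
for some $y_i\in B_i$. By Lemma \ref{lem.bins}, $t_i^2\ge s_i/8$, and so Markov's inequality yields
\[
	\P\big(|T_i-t_i|>t_i/2\text{ for some }i\big)\lesssim\sum_is_i^{-2}\le2r_n(f).
\]
Set $\widehat f=2mT_i^2/n$ on $B_i$. Outside the event above we have $f/8\le\widehat f\le8f$, because $f$ varies by at most a factor of two on each bin.

Now suppose that we hold two independent observations of sample size $n/2$, each from either model. Keep one of them and use it to compute $\Pi(\widehat f)$, taking the trivial partition if $\inf\widehat f=0$. Convert the other observation to the opposite model by applying the kernels of Proposition \ref{prop.one} on every interval of the partition. This defines a Markov kernel, as there are only countably many finite dyadic partitions. Condition on the observation that is kept. If $f/8\le\widehat f\le8f$, then by Lemma \ref{lem.partition} and Proposition \ref{prop.one} the Hellinger error is at most a constant times
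\[
	\Big(\sum_{I\in\Pi(\widehat f)}\eps_I^2\Big)^{1/2}\asymp r_n(f)^{1/2}.
\]
The unconditional total variation error is thus $O(r_n(f)^{1/2}+r_n(f))=O(r_n(\Theta)^{1/2})$. Since both experiments split into two independent halves,
\begin{align*}
	\Delta(\mE_n^P,\mE_n^G)
	&\le\Delta\big(\mE_{n/2}^P\otimes\mE_{n/2}^P,\ \mE_{n/2}^P\otimes\mE_{n/2}^G\big)
	+\Delta\big(\mE_{n/2}^P\otimes\mE_{n/2}^G,\ \mE_{n/2}^G\otimes\mE_{n/2}^G\big)\\
	&\lesssim r_n(\Theta)^{1/2}.
\end{align*}
This proves Theorem \ref{thm.ub}.\qed

\section{Lower bounds for the deficiencies}
\label{sec.lb}

Let $\beta>0$. We place one testing problem on each adapted interval $I$, show that the minimal errors in the two models differ by order $\eps_I$, and then combine the tests.

Fix a smooth function $K$ with compact support in $(0,1)$ such that $\int K=0$ and $\int K^3>0$. A narrow positive bump next to a wider negative one will do. For an interval $I$ with left endpoint $x_I$, set
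\[
	\psi_I(x)=\alpha|I|^\beta K\big((x-x_I)/|I|\big).
\]
The constant $\alpha$ is fixed by the following lemma, which is proved in Appendix \ref{sec.tech}.

\begin{lem}
\label{lem.bumps}
There is $\alpha=\alpha(\beta,R,R')>0$ with the following property. Let $f\in\mH^\beta(R')$, and let $\mI$ be a finite family of disjoint intervals adapted to $f$ with $\eps_I\le1$. Then $f_\omega:=f+\sum_{I\in\mI}\omega_I\psi_I\in\mU(f)$ for all $\omega\in\{0,1\}^\mI$.
\end{lem}

The {\it Bayes error} of a testing problem is the smallest probability of a wrong decision under a given prior on the two hypotheses.

\begin{prop}
\label{prop.test}
There are $c,\eps_0\in(0,1)$, depending only on $\beta,R,R'$, such that the following holds. Let $I$ be adapted to $f\in\mH^\beta(R')$ with $\eps_I\le\eps_0$, and let $t\in[n_-,n_+]$. Consider testing $f$ against $f+\psi_I$ from the data on $I$. For one prior, the Bayes error in $\mE_t^P$ exceeds that in $\mE_n^G$ by at least $c\eps_I$. For another prior, the Bayes error in $\mE_n^G$ exceeds that in $\mE_t^P$ by at least $c\eps_I$.
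\end{prop}

\begin{proof}
Write $\eps=\eps_I$ and $\nu=\psi_I/f$ on $I$. Lemma \ref{lem.bumps} gives $\frac12\le1+\nu\le2$. Adaptedness and \eqref{eq.eps} give $|\nu|\lesssim\eps$, and hence $n\int_If|\nu|^k\lesssim\eps^{k-2}$ for $k=2,3,4$. For a fixed $x_0\in I$, \eqref{eq.holder} shows that $f(x_0)/f=1+O(\eps^\gamma)$ on $I$. If $\eps_0$ is small, it follows that
\begin{align}
	\kappa:=n\int_If\nu^3=\frac{n\alpha^3|I|^{3\beta+1}}{f(x_0)^2}\Big(\int K^3+O(\eps^\gamma)\Big)\asymp\eps.
	\label{eq.kappa}
\end{align}

{\it A Fourier identity.} In either model, let $L$ be the likelihood ratio of $f+\psi_I$ to $f$, and take expectations under $f$. Let $b(x)$ be the Bayes error when the prior odds in favour of $f$ are $e^x$. Then
\[
	2\cosh(x/2)\,b(x)=\E\min\big(e^{x/2},e^{-x/2}L\big)=\E\big[\sqrt L\,e^{-|x-\log L|/2}\big].
\]
For real $u$, put $s=\frac12+iu$ and $w=s(1-s)=\frac14+u^2$. Note that $\int e^{iux-|x|/2}dx=1/w$. Marking the two models by subscripts, we conclude that $D(x)=2\cosh(x/2)(b_P(x)-b_G(x))$ is integrable, with
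\begin{align}
	\widehat D(u):=\int e^{iux}D(x)\,dx=\frac{\E L_P^s-\E L_G^s}w.
	\label{eq.fourier}
\end{align}

{\it Expansion of the transforms.} In the Gaussian model, $\log L_G\sim\mN(-d^2/2,d^2)$, where
\[
	d^2=4n\int_If\big(\sqrt{1+\nu}-1\big)^2=n\int_If\nu^2-\frac\kappa2+O(\eps^2)\lesssim1.
\]
Thus $\E L_G^s=e^{-wd^2/2}$. In the Poisson model, $L_P=e^{-t\int_If\nu}\prod_j(1+\nu(X_j))$, with the product taken over the points in $I$. Hence $\E L_P^s=e^\Lambda$, where
\[
	\Lambda=t\int_If\big((1+\nu)^s-1-s\nu\big).
\]
Put $\eta=\eps^2+|t/n-1|$. Replacing $t$ by $n$ changes $\Lambda$ by $O(w\eta)$, and the fourth derivative of $(1+\nu)^s$ in $\nu$ is $O(w^2)$. So Taylor's formula gives, uniformly in $u\in\mathbb R$,
\[
	\Lambda=-\frac w2\Big(n\int_If\nu^2+\frac{s-2}3\kappa\Big)+O(w^2\eta)
	=-\frac{wd^2}2-\frac{iuw\kappa}6+O(w^2\eta).
\]
We have $|e^\Lambda|\le\E\sqrt{L_P}\le1$, and the exponential function is $1$-Lipschitz on the left half-plane. Using also $|e^{iz}-1-iz|\le z^2/2$ for real $z$, we obtain from \eqref{eq.fourier} that
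\[
	\widehat D(u)=-\frac{iu\kappa}6e^{-wd^2/2}+O(w^2\eta).
\]

{\it Choice of the priors.} Smoothing by $\varphi$ makes the remainder integrable. With $\sigma^2=1+d^2$,
\begin{align}
	\int D(x)\varphi(y-x)\,dx=\frac1{2\pi}\int\widehat D(u)e^{-u^2/2-iuy}du
	=-\frac{\kappa y}{6\sigma^3}e^{-d^2/8}\varphi(y/\sigma)+O(\eta).
	\label{eq.smooth}
\end{align}
Since $n|I|^{2\beta+1}\le AR$, we have $\eps\gtrsim n^{-\beta/(2\beta+1)}$, whereas $|t/n-1|\le n^{-1/2}\log n$. So $\eta/\eps$ can be made as small as we wish by decreasing $\eps_0$ and increasing $n_0$. By \eqref{eq.kappa}, the quantity \eqref{eq.smooth} is then at least $c'\eps$ at $y=-1$ and at most $-c'\eps$ at $y=1$, for a constant $c'>0$. For $y=\pm1$ it is the integral of $b_P-b_G$ against the positive weight $2\cosh(x/2)\varphi(y-x)$, whose total mass is a finite absolute constant. Therefore $b_P-b_G\ge c\eps$ at some point, and $b_P-b_G\le-c\eps$ at another.
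\end{proof}

The gaps from independent testing problems add up in the Euclidean norm.

\begin{lem}
\label{lem.tensor}
For $j=1,\dots,k$, let $\mE_j$ and $\mF_j$ be experiments with parameter set $\{0,1\}$. Suppose that, for some prior $\pi_j$, their Bayes errors $p_j$ and $q_j$ satisfy $p_j\ge q_j+h_j$ with $h_j>0$. Put $|h|=(\sum_jh_j^2)^{1/2}$. Then the product experiments, with parameter set $\{0,1\}^k$, satisfy
\[
	\delta\Big(\bigotimes_j\mE_j,\ \bigotimes_j\mF_j\Big)\ge\tfrac34\varphi(3)\,(1\wedge|h|).
\]
\end{lem}

\begin{proof}
By shrinking $h$ we may assume $|h|\le1$. Let $\rho_j=h_j/|h|$. Estimate $\omega\in\{0,1\}^k$ under the prior $\bigotimes_j\pi_j$ and the loss
\[
	\ell=\Phi\Big(\sum_j\rho_j(e_j-q_j)\Big),\qquad e_j=\mathbf1(\widehat\omega_j\ne\omega_j).
\]
Let $\Psi(a)$ be the expectation of $\ell$ when the $e_j\sim\Ber(a_j)$ are independent. The function $\Psi$ is affine and increasing in each coordinate.

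In $\bigotimes_j\mF_j$, the coordinatewise Bayes tests have risk $\Psi(q)$. In $\bigotimes_j\mE_j$, the $\omega_j$ are independent given the data. Let $\xi_j$ be the smaller of the two posterior probabilities for $\omega_j$. Given the data and any (possibly randomized) decision, the $e_j$ are independent Bernoulli variables with parameters at least $\xi_j$. The $\xi_j$ are themselves independent, with means $p_j$. So every procedure has risk at least $\E\Psi(\xi)=\Psi(p)\ge\Psi(q+h)$. The deficiency is therefore at least $\Psi(q+h)-\Psi(q)$.

For $a$ on the segment from $q$ to $q+h$, the variable $V_j=\sum_{l\ne j}\rho_l(e_l-q_l)$ has mean in $[0,1]$ and variance at most $1/4$. Chebyshev's inequality gives $\P(|V_j|\le2)\ge3/4$, and hence
\[
	\partial_j\Psi(a)=\E\big[\Phi\big(V_j+\rho_j(1-q_j)\big)-\Phi(V_j-\rho_jq_j)\big]\ge\tfrac34\varphi(3)\rho_j.
\]
Integrate along the segment and use $\sum_j\rho_jh_j=|h|$.
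\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lb}]
Fix $f\in\Theta_0$. We first find a finite family $\mI$ of disjoint intervals adapted to $f$ such that
\begin{align}
	\max_{I\in\mI}\eps_I\le\eps_0,\qquad\sum_{I\in\mI}\eps_I^2\gtrsim1\wedge r_n(f).
	\label{eq.family}
\end{align}
Let $M=M(\beta,R,R')$ be a large constant. If $f\ge Ma_n$, take $\mI=\Pi(f)$ and apply Lemma \ref{lem.partition}. Otherwise, since $\max f\ge1\ge Ma_n$ for large $n$, there is a point $y$ with $f(y)=Ma_n$. Let $\mI$ consist of a single interval $I\ni y$ with $n|I|^{2\beta+1}=f(y)$. By \eqref{eq.eps}, $\eps_I$ equals the constant $M^{-(\beta+1)/(2\beta+1)}$. By \eqref{eq.holder}, $|(f/f(y))^\gamma-1|\le(R\eps_I)^\gamma$ on $I$. For large $M$, the interval is therefore adapted and \eqref{eq.family} holds.

By Lemma \ref{lem.bumps}, $\Theta$ contains all the densities $f_\omega$, $\omega\in\{0,1\}^\mI$. Restrict the experiments to these densities, which cannot increase a deficiency. In both the Poisson and the Gaussian model, the data on different intervals are independent, and the law of the data on $I$ depends only on $\omega_I$. The remaining data are independent of these and have a law free of $\omega$. Thus Proposition \ref{prop.test}, Lemma \ref{lem.tensor} and \eqref{eq.family} give
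\[
	\delta(\mE_t^P,\mE_n^G)\wedge\delta(\mE_n^G,\mE_t^P)\gtrsim\big(1\wedge r_n(f)\big)^{1/2}\qquad\text{for all }t\in[n_-,n_+].
\]
The choice $t=n$ covers the Poisson model. For density estimation, \eqref{eq.sandwich} and the triangle inequality yield
\[
	\delta(\mE_n^D,\mE_n^G)\ge\delta(\mE_{n_+}^P,\mE_n^G)-\frac1n,\qquad
	\delta(\mE_n^G,\mE_n^D)\ge\delta(\mE_n^G,\mE_{n_-}^P)-\frac1n.
\]
The terms $1/n$ are negligible by \eqref{eq.jensen}. Finally, take the supremum over $f\in\Theta_0$.
\end{proof}

\appendix

\section{Technical results}
\label{sec.tech}

\begin{proof}[Proof of Lemma \ref{lem.quantile}]
The case $k=0$ is trivial, so let $k\ge1$ and write $\zeta=\zeta_k$. For $s\in\{-k,-k+2,\dots,k\}$ and $|u|<1$, the density of $X=S+U$ is $p(s+u)=\frac12\P(S=s)$. Define
\[
	\tau(s+u)=k-su+\tfrac12(1-u^2)\ge0.
\]
Then $(\tau p)'(x)=-xp(x)$ on each interval $(s-1,s+1)$. The identity $(k-s)\P(S=s)=(k+s+2)\P(S=s+2)$ shows that $\tau p$ extends continuously to $[-k-1,k+1]$, and it vanishes at both endpoints. Since $\varphi(\zeta)\zeta'=p$, the functions
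\[
	D(x)=x-\sqrt k\,\zeta(x),\qquad G=\tau p-\sqrt k\,\varphi(\zeta)=\big(\tau-\sqrt k/\zeta'\big)p
\]
are continuous and piecewise smooth on $(-k-1,k+1)$, with $G'=-Dp$. By the arithmetic--geometric mean inequality,
\[
	D'G=\big(\tau+k-\sqrt k(\tau\zeta'+1/\zeta')\big)p\le\big(\sqrt\tau-\sqrt k\big)^2p.
\]
At the endpoints $GD^3\to0$, because $\tau p$ vanishes linearly, $\zeta^2$ grows logarithmically and $\varphi(\zeta)\zeta^3\to0$. Integration by parts now gives
\[
	\int D^4p=3\int D^2D'G\le3\int D^2\big(\sqrt\tau-\sqrt k\big)^2p.
\]
The left side is finite, as $X$ is bounded and $\zeta(X)$ is normal. By the Cauchy--Schwarz inequality and $\E S^4\le3k^2$,
\[
	\|D(X)\|_4\le\sqrt3\,\big\|\sqrt{\tau(X)}-\sqrt k\big\|_4\le\sqrt{3/k}\,\big(\|S\|_4+\tfrac12\big)\le4.
\]
The lemma follows because $|X-S|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.bumps}]
In this proof the constants do not depend on $\alpha$. The function $\psi=f_\omega-f$ integrates to zero. By scaling, $\|\psi_I\|_{\mC^\beta}\lesssim\alpha$. The supports are disjoint, so any difference quotient involves at most two of the bumps. Hence $\|\psi\|_{\mC^\beta}\lesssim\alpha$.

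On each $I\in\mI$ we have $|I|^\beta\le A\eps_If\le Af$, and therefore
\[
	|\psi^{(j)}|\lesssim\alpha|I|^{\beta-j}\lesssim\alpha f^{1-j/\beta},\qquad0\le j<\beta.
\]
Outside these intervals $\psi$ and its derivatives vanish. For $j=0$ we get $f_\omega=(1+O(\alpha))f$. For $1\le j<\beta$ and small $\alpha$ we then get
\[
	|f_\omega^{(j)}|\le\big(|f|_{\mH^\beta}^{j/\beta}+O(\alpha)\big)f_\omega^{1-j/\beta},
\]
so that $|f_\omega|_{\mH^\beta}\le|f|_{\mH^\beta}+O(\alpha)$. If $\alpha$ is small enough, then $\frac12f\le f_\omega\le2f$ and $\|f_\omega\|_{\mC^\beta}+|f_\omega|_{\mH^\beta}\le R'+O(\alpha)\le R$.
\end{proof}

\section{Background on the Le Cam deficiency}
\label{sec.lecam}

The following facts are standard, see \cite{LY,T}. For experiments $\mE=(P_\vartheta)$ and $\mF=(Q_\vartheta)$ with a common parameter set,
\[
	\delta(\mE,\mF)=\inf_K\sup_\vartheta\|KP_\vartheta-Q_\vartheta\|_{\TV},\qquad
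	\Delta(\mE,\mF)=\delta(\mE,\mF)\vee\delta(\mF,\mE).
\]
Here $K$ ranges over Markov kernels and $\|P-Q\|_{\TV}=\sup_B|P(B)-Q(B)|$. The deficiency obeys the triangle inequality. For any prior and any loss with values in $[0,1]$, the Bayes risk in $\mE$ exceeds that in $\mF$ by at most $\delta(\mE,\mF)$, because a procedure for $\mF$ can be applied to the output of $K$.

The Hellinger distance, defined in terms of densities by $H^2=\int(\sqrt p-\sqrt q)^2$, dominates the total variation distance and does not increase under Markov kernels. Its square is subadditive over products. The mean value theorem gives, for $p,q>0$,
\begin{align}
	(\sqrt p-\sqrt q)^2\le\tfrac14(p+q)\log^2(p/q).
	\label{eq.log}
\end{align}
In both the Poisson and the Gaussian model with sample size $t$, the laws corresponding to nonnegative integrable functions $f$ and $g$ satisfy
\begin{align}
	H^2=2-2\exp\Big(-\frac t2\int(\sqrt f-\sqrt g)^2\Big)\le t\int(\sqrt f-\sqrt g)^2.
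	\label{eq.hell}
\end{align}

Each of $\mE_n^P$ and $\mE_n^G$ is equivalent to two independent copies of the same model with sample size $n/2$. A Poisson process is split by tossing a fair coin for each point, and is restored by superposition. The path $Y$ is split into $Y\pm n^{-1/2}W'$, with an independent Brownian motion $W'$, and is restored by averaging.

\end{document}
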